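# The Bang-Bang Principle for Minimal Effort Control of Nonuniform Beams with Gevrey Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimal effort problem for an undamped Euler–Bernoulli beam with finitely many actuators and with all modes retained. Density and stiffness are arbitrary positive functions of Gevrey class, for example real analytic ones. The ends satisfy classical boundary conditions or carry a rigid hub or a point mass. If the cost exponent exceeds one and some continuous control reaches the target, then the optimal control is unique and bang-bang. This covers rest-to-rest slewing of a flexible spacecraft on every time horizon. The main step is a unique continuation theorem, from sets of positive measure, for locally integrable exponential series whose frequencies are quadratic up to a possibly divergent Gevrey expansion. It follows that the solutions of regularized modal truncations converge strongly.

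## 1 Introduction

This paper concerns the problem

$$
(1.1)\qquad\begin{cases}\min\ \frac1q\sum_{j=1}^m|u_j|^q_{L^\infty(0,T)}\\ \text{subject to }\ \ddot x_k+\omega_k^2x_k=B_ku\ \text{ on }(0,T),\quad k=0,1,2,\dots,\\ (x_k,\dot x_k)\text{ prescribed at }t=0\text{ and }t=T,\end{cases}
$$

where $1<q<\infty$ and the $\omega_k$ are the frequencies of a beam

$$
(1.2)\qquad \rho(x)y_{tt}+(a(x)y_{xx})_{xx}=0,\qquad 0<x<1 .
$$

Ito and Kunisch [IK] analyze this cost for finite-dimensional systems. Their regularization and semi-smooth Newton method are designed for bang-bang solutions of unknown switching structure, and their test problem is a flexible spacecraft reduced to two modes. For finitely many modes the switching function is analytic, and the bang-bang property is classical [Ne]. We ask whether the property belongs to the structure itself or only to its truncations.

We prove the following (Theorems 4.2 and 6.1). *Let $\rho$ and $a$ be positive and of Gevrey class, with any of the end conditions listed in section 6. If some continuous control is admissible, then (1.1) has exactly one solution, and each of its components has constant modulus almost everywhere.* No condition is imposed on the actuators or on the horizon.

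Modal approximations of optimal slewing are studied in [BBC], and the one-mode time-optimal problem is solved in [Ke]. The moment approach to vibrating beams is developed in [Kr]. For parabolic equations the bang-bang principle follows from observability on measurable sets [MS, AEWZ]. For the string it fails [GL]. Lohéac and Tucsnak [LT] obtain it for Schrödinger-type systems, where a semibounded spectrum makes the switching function the boundary value of a holomorphic function. See [BZ] for recent observability results in that setting. We know of no bang-bang theorem for general nonuniform undamped beams with finitely many actuators.

Neither of these two methods applies to (1.1). The spectrum $\{\pm\omega_k\}$ is unbounded in both directions. Moreover, by Egorov's theorem, $L^1$ observability from every set of positive measure, already for the uniform hinged beam, would make the squares a $\Lambda(1)$ set. To our knowledge this weak form of Rudin's problem [R, CG] is open.

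Our argument is arithmetic. The squares occupy few residue classes, so a switching function nearly satisfies difference equations whose nodes can be placed in its zero set. For a nonuniform beam the coefficients of these equations are formal series, which may diverge. An operator model converts the equations into linear relations, over entire functions of order zero, between roots of the series that describe the frequencies. Kummer theory excludes such relations.

Several ingredients have classical sources. The Hilbert–Schmidt estimate in Proposition 4.1 follows Zygmund [Z] and Nazarov [Naz]. The operator model is in the spirit of Krein's entire operators [GG]. The absolute continuity argument in section 3 adapts Meyer's localization [M]. For earlier arithmetic methods in the theory of lacunary series see Aleksandrov [A].

Section 2 states the hypothesis on the frequencies. Section 3 derives the optimality system, and section 4 proves unique continuation and the bang-bang principle. Section 5 treats regularization and minimal time, and section 6 verifies the hypothesis for beams. The degenerate case of exactly quadratic frequencies is deferred to the Appendix.

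## 2 Problem statement and preliminaries

In (1.1) we take $0=\omega_0<\omega_1<\cdots$, $x_k\in\mathbb R^{d_k}$, and arbitrary matrices $B_k\in\mathbb R^{d_k\times m}$. The case $d_0=0$ is allowed. A control $u\in L^\infty(0,T;\mathbb R^m)$ is *admissible* if it meets the end conditions for every $k$.

Let $\mathcal X$ be the space of finite sums $\sum_kB_k^Tp_k$, where the $p_k$ are real solutions of $\ddot p_k+\omega_k^2p_k=0$. If $u^0$ is admissible, then $u$ is admissible exactly when

$$
(2.1)\qquad \int_0^T(u-u^0)\cdot f\,dt=0\quad\text{for all }f\in\mathcal X .
$$

The positive constants $C,s,\delta$ may change from line to line. A formal series $b=\sum b_lv^l$ is *Gevrey* if $|b_l|\le(Cl^s)^l$ for $l\ge1$. Let $\alpha$ be a function on a subset of $\mathbb C\setminus\{0\}$ that accumulates at $0$. We write $\alpha\sim b$ if, for some $v_0>0$,

$$
(2.2)\qquad \Big|\alpha(v)-\sum_{l<L}b_lv^l\Big|\le(CL^s|v|)^L\quad\text{for all }L\ge1,\ |v|\le v_0 .
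$$

We use three standard facts.

- $\alpha\sim0$ if and only if $|\alpha(v)|\le\exp(-|v|^{-\delta})$ near $0$ for some $\delta$. Such quantities are called *negligible*.
- Every Gevrey series $b$ has a realization $\tilde b\sim b$, namely its truncation to $l\le|v|^{-\delta}$ with $\delta$ small.
- The relation $\sim$ respects sums, products, and substitution into functions holomorphic near $b_0$.

The first two follow by choosing $L$ as a small power of $1/|v|$. The third follows from Cauchy's estimates for the truncated series on a disc of radius $1/(CL^s)$.

The following hypothesis is in force in sections 2–5.

**(H)** *There are $\kappa>0$, integers $0<n_{k_0}<n_{k_0+1}<\cdots$ and a real Gevrey series $\varphi$ such that $\omega_k-\kappa n_k^2\sim\varphi$, as a function of $v=\omega_k^{-1/2}$.*

We rescale time so that $\kappa=2\pi$. With $c=\varphi_0$ we have

$$
(2.3)\qquad \omega_k=2\pi n_k^2+c+\varepsilon_k,\qquad\varepsilon_k=O(1/n_k).
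$$

Put $\lambda_{\pm k}=\pm\omega_k$ for $k\ge1$. Let $\mathcal E$ be the space of distributions

$$
f(t)=\alpha_0+\alpha_1t+\sum_{k\ne0}c_ke^{i\lambda_kt}
$$

on $\mathbb R$ with bounded coefficients, and let $|f|_{\mathcal E}$ be the supremum of the moduli of all coefficients.

We write $\tau_hf=f(\cdot+h)$ and $\zeta_N=e^{2\pi i/N}$. The number of squares modulo $N$ is $\nu(N)$. If $N$ is a product of $r$ distinct odd primes, then

$$
(2.4)\qquad \nu(N)=\prod_{p\mid N}\frac{p+1}2\le(2/3)^rN .
$$

**Lemma 2.1.** *Let $T>0$. Each coefficient of $f\in\mathcal E$ is obtained by testing $f$ with a fixed function in $C_c^\infty(0,T)$. Finite sums satisfy $|f|_{\mathcal E}\le C|f|_{L^1(0,T)}$.*

*Proof.* Choose $\chi\in C_c^\infty(0,T)$ such that $\hat\chi(z)=\int\chi e^{izt}dt$ satisfies $\hat\chi(0)=1$ and $|\hat\chi(\xi)|\le Ce^{-|\xi|^{2/3}}$ on $\mathbb R$. The product $W(z)=\prod_{k\ge1}(1-z^2/\omega_k^2)$ is $O(e^{C|z|^{1/2}})$. By the Paley–Wiener theorem,

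$$
\frac{z^2W(z)}{z-\lambda_k}\hat\chi(z-\lambda_k),\qquad W(z)\hat\chi(z),\qquad zW(z)\hat\chi(z)
$$

are transforms of functions in $C_c^\infty(0,T)$. This proves the first claim.

Testing $f$ with $\chi e^{-i\lambda_kt}$ gives $c_k$ plus a weighted sum of the other coefficients. The gaps between the $\lambda_k$ tend to infinity, so the sum of the moduli of the weights tends to zero as $|k|\to\infty$. Thus $|c_k|\le C|f|_{L^1}+\frac12|f|_{\mathcal E}$ for large $|k|$. The first claim bounds the remaining coefficients. □

**Remark 2.1.** Suppose that the initial and terminal states involve finitely many modes, and that the positions and velocities in mode $k$ lie in the range of $B_k$. Then Lemma 2.1 provides an admissible control in $C_c^\infty(0,T;\mathbb R^m)$ for every $T>0$.

## 3 Optimality system

A multiplier for (1.1) is a priori only a measure. We first show that it has no singular part.

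**Proposition 3.1.** *Let $f^n\in\mathcal E$ be finite sums that are bounded in $L^1(0,T)$. Then a subsequence converges coefficientwise to some $f\in\mathcal E\cap L^1_{loc}(\mathbb R)$, and along it $\int_0^Twf^n\to\int_0^Twf$ for all $w\in C[0,T]$.*

*Proof.* By Lemma 2.1 a subsequence converges boundedly and coefficientwise, hence in distributions, to some $f\in\mathcal E$. On $(0,T)$ this limit is a measure. Put

$$
f^\pm=\sum_{k\ge k_0}c_{\pm k}e^{\pm i(2\pi n_k^2+c)t},\qquad g=f^++f^- .
$$

Since $e^{\pm i\varepsilon_kt}=1\pm i\varepsilon_kt+O(\varepsilon_k^2t^2)$ and $\sum\varepsilon_k^2<\infty$, we have $f-g\in L^2_{loc}$. The operator

$$
\Delta_N^\pm=\prod_r\big(\tau_{1/N}-e^{\pm i(2\pi r+c)/N}\big),
$$

where $r$ runs over the squares modulo $N$, annihilates $f^\pm$.

By (2.4) we may choose $N$ with $2\nu(N)/N<T$. Then $\Delta_N^+\Delta_N^-g=0$ is a recurrence of span less than $T$ with nonzero extreme coefficients. It extends the interval on which $g$ is a Radon measure by $1/N$ in each direction. By iteration, $g$ is a Radon measure on $\mathbb R$. Let $g_s$ be its singular part.

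For every $N$, the measure $e^{ict}\Delta_N^+g=e^{ict}\Delta_N^+f^-$ is $1$-periodic and has only negative frequencies. By the theorem of F. and M. Riesz it is absolutely continuous, so $\Delta_N^+g_s=0$.

The case $N=1$ shows that $e^{-ict}g_s$ is $1$-periodic. The general case shows that its $n$-th Fourier coefficient vanishes unless $n$ is a square modulo every $N$. A negative integer $-j$ is not a square modulo $4j^2$, because $x^2=j(4jl-1)$ would force the coprime factor $4jl-1$ to be a square. A second application of the Riesz theorem gives $g_s=0$.

Finally, $\sum1/|\lambda_k|<\infty$, so the termwise primitives of $f^n$ converge uniformly on $[0,T]$. Integration by parts proves the last claim for $w\in C^1[0,T]$, and density extends it to $C[0,T]$. □

**Theorem 3.1.** *Assume (H) and that some $u^0\in C([0,T];\mathbb R^m)$ is admissible. Then (1.1) has a solution. There is a function $F$ in the $L^1(0,T)$-closure of $\mathcal X$, with components in $\mathcal E\cap L^1_{loc}(\mathbb R)$, such that every solution $u$ satisfies*

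$$
(3.1)\qquad \gamma_j^{\,q-1}=\int_0^T|F_j|\,dt,\qquad u_jF_j=\gamma_j|F_j|\ \text{ a.e.},
$$

*where $\gamma_j=|u_j|_{L^\infty}$ and $j=1,\dots,m$.*

*Proof.* Let $1/q+1/q'=1$. The norm $\|u\|=(\sum|u_j|_{L^\infty}^q)^{1/q}$ is dual to $\|f\|_*=(\sum|f_j|_{L^1}^{q'})^{1/q'}$. By (2.1) and the Hahn–Banach theorem, the minimum of $\|u\|$ over admissible controls is attained and equals

$$
\Gamma=\sup\Big\{\int_0^Tu^0\cdot f\,dt:\ f\in\mathcal X,\ \|f\|_*\le1\Big\}.
$$

If $\Gamma=0$, take $F=0$. Otherwise apply Proposition 3.1 to the components of a maximizing sequence $f^n$. The limit $F$ satisfies $\|F\|_*\le1$ and $\int u^0\cdot F=\Gamma$.

For a mollifier $\chi$, the functions $f^n*\chi\in\mathcal X$ converge uniformly on $[0,T]$ to $F*\chi$. Hence $F$ lies in the $L^1$-closure of $\mathcal X$. Every solution therefore satisfies

$$
\Gamma=\int_0^Tu\cdot F\,dt\le\sum_j\gamma_j|F_j|_{L^1}\le\|u\|\,\|F\|_*\le\Gamma .
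$$

Equality holds throughout. This gives (3.1) once $F$ is multiplied by $\Gamma^{q-1}$. □

## 4 The bang-bang principle

System (3.1) determines $u_j$ wherever $F_j\neq0$. The next theorem shows that this is enough.

**Theorem 4.1.** *(Unique continuation) Assume (H). If $f\in\mathcal E\cap L^1_{loc}(\mathbb R)$ vanishes on a set of positive measure, then $f=0$.*

**Theorem 4.2.** *(Bang-bang principle) Assume (H), $1<q<\infty$, and that some continuous control is admissible. Then (1.1) has a unique solution $u^*$, and*

$$
|u_j^*(t)|=\gamma_j^*:=|u_j^*|_{L^\infty}\quad\text{for a.e. }t\in(0,T),\quad j=1,\dots,m .
$$

*Proof of Theorem 4.2.* By (3.1), $F$ determines each $\gamma_j$. If $\gamma_j=0$, then $u_j=0$. Otherwise $F_j\ne0$ almost everywhere by Theorem 4.1, and $u_j=\gamma_j\operatorname{sgn}F_j$. □

The rest of this section proves Theorem 4.1. Throughout, $E$ is a bounded set of positive measure.

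### 4.1 Difference operators supported in the zero set

A finite set $S\subset\mathbb R$ *fits* $E$ if $E_S=\{t:t+S\subset E\}$ has positive measure. If $f$ vanishes on $E$ and $\mu=\sum_{h\in S}\mu_h\tau_h$, then $\mu f$ vanishes on $E_S$. The operator $\mu$ multiplies $c_k$ by its symbol $\sum\mu_he^{i\lambda_kh}$. If $S$ fits $E$ and $S'$ fits $E_S$, then $S+S'$ fits $E$.

For fixed $J$, the set $\{0,h,\dots,Jh\}$ fits $E$ for all small $h$. Choose such an $h$ for which the numbers $e^{i\lambda_kh}$ are distinct and different from $1$. Applying $(\tau_h-1)^2$ and factors $\tau_h-e^{i\lambda_kh}$, we can *delete* finitely many terms of $f$. The other coefficients are multiplied by bounded nonzero factors, and the result still vanishes on a set of positive measure.

**Lemma 4.1.** *Let $N$ be a product of sufficiently many distinct odd primes, the required number depending only on $E$. Then there is a polynomial $P(X)=\sum_{0\le j<N}P_jX^j$ over $\mathbb Q(\zeta_N)$ such that $P_0\ne0$, $P(\zeta_N^{\pm n^2})=0$ for all integers $n$, and $\{j/N:P_j\ne0\}$ fits $E$.*

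*Proof.* After a translation, $\alpha=|E\cap[0,1)|>0$. The sets $\{0\le j<N:t+j/N\in E\}$, with $t\in[0,1/N)$, have mean cardinality $\alpha N$. Hence some set $J$ with $|J|\ge\alpha N$ occurs for a set of $t$ of positive measure.

The vanishing conditions are at most $2\nu(N)$ homogeneous linear equations for $(P_j)_{j\in J}$. By (2.4) they have a nonzero solution. Divide it by its lowest power of $X$. □

### 4.2 A model by entire functions of order zero

Since the $\lambda_k$ are separated, $b\mapsto f_b=\sum b_ke^{i\lambda_kt}$ is continuous from $\ell^2$ to $L^2_{loc}$. Thus

$$
\mathcal N(E)=\{b\in\ell^2:f_b=0\text{ a.e. on }E\}
$$

is closed. Put $(Db)_k=\lambda_kb_k$. The derivative of an $H^1$ function vanishes almost everywhere on the zero set of the function. Therefore

$$
(4.1)\qquad b\in\mathcal N(E),\ Db\in\ell^2\quad\Longrightarrow\quad Db\in\mathcal N(E).
$$

**Proposition 4.1.** *There is an entire function $R$, with values in the bounded operators on $\ell^2$, such that*

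1. *$\|R(z)\|\le\exp(C_\epsilon|z|^\epsilon)$ for every $\epsilon>0$;*
2. *$R(z)Db=zR(z)b$ whenever $b\in\mathcal N(E)$ and $Db\in\ell^2$;*
3. *$R(\cdot)b\not\equiv0$ for every nonzero $b\in\mathcal N(E)$.*

*Proof.* The Gram matrix in $L^2(E)$ of the exponentials with $|\lambda_k|\le X$ is $|E|I+H_X$. Here $H_X$ has zero diagonal and entries $\hat1_E(\lambda_k-\lambda_l)$.

Write $\lambda_k=2\pi m_k+O(1)$, with $m_{\pm k}=\pm n_k^2$ for $k\ge k_0$ and $m_k=0$ for $|k|<k_0$. By the divisor bounds for sums and differences of two squares, at most $C_\epsilon(1+|n|)^\epsilon$ pairs $k\ne l$ satisfy $m_k-m_l=n$. Since $\hat1_E\in H^1(\mathbb R)$, we also have

$$
\sum_n\ \sup_{|\xi-2\pi n|\le C}|\hat1_E(\xi)|^2<\infty .
$$

Hence the Hilbert–Schmidt norm satisfies $\|H_X\|_{HS}^2\le C_\epsilon X^\epsilon$ for $X\ge1$.

Let $V\subset\mathcal N(E)$ be a subspace on which $\|Db\|\le Y\|b\|$, where $Y\ge1$. Let $b'$ be the truncation of $b\in V$ to $|\lambda_k|\le MY$. Then $\|b-b'\|\le\|b\|/M$, and $f_{b'}=-f_{b-b'}$ on $E$. For a large $M$ independent of $Y$, truncation is therefore injective on $V$, and

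$$
\langle H_{MY}b',b'\rangle\le-\tfrac12|E|\,\|b'\|^2 .
$$

It follows that

$$
(4.2)\qquad \dim V\le4|E|^{-2}\|H_{MY}\|_{HS}^2\le C_\epsilon Y^\epsilon .
$$

Let $\Pi$ be the orthogonal projection onto $\{b:D^{-1}b\in\mathcal N(E)\}$, and put $A=D^{-1}\Pi$. By (4.2), at most $C_\epsilon Y^\epsilon$ singular values $s_n$ of the compact operator $A$ exceed $1/Y$. Thus $\sum s_n^\epsilon<\infty$ for every $\epsilon>0$. Define

$$
R(z)=(I-\Pi)\det(I-zA)\,(I-zA)^{-1}.
$$

For trace class $A$, the function $\det(I-zA)(I-zA)^{-1}$ is entire, with norm at most $\prod(1+s_n|z|)$ [GK, Chapter V, §5]. This proves 1.

If $b$ is as in 2, then $\Pi Db=Db$ and $ADb=b$. Hence $Db-zb=(I-zA)Db$, and $R(z)$ annihilates this vector. This proves 2.

If $R(\cdot)b\equiv0$, expansion at $z=0$ gives $\Pi A^nb=A^nb$ for all $n\ge0$. By induction $D^{-n}b\in\mathcal N(E)$ for all $n\ge1$. The compact self-adjoint operator $D^{-1}$ has simple eigenvalues, so the closed span of these vectors contains the $k$-th unit vector whenever $b_k\ne0$. No unit vector lies in $\mathcal N(E)$. Hence $b=0$, which proves 3. □

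**Lemma 4.2.** *Let $g\in\ell^2$. Let $h_j$ be finitely many real numbers such that $b^j=(g_ke^{i\lambda_kh_j})_k\in\mathcal N(E)$. Let $\sigma_j$ be Gevrey series such that $\sum_j\tilde\sigma_j(1/\lambda_k)e^{i\lambda_kh_j}$ is negligible as $|k|\to\infty$. Then*

$$
\sum_j\tilde\sigma_j(1/r)R(r)b^j
$$

*is negligible as $r\to+\infty$.*

*Proof.* Define the sequences

$$
G_L=\sum_j\sum_{l\le L}\sigma_{j,l}D^{L-l}b^j .
$$

By the hypothesis and (2.2), $|(G_L)_k|\le(CL^s)^L|g_k|$ for $L\ge1$ and large $|k|$. For the finitely many other $k$, the same bound follows from the bounds on $\sigma_{j,l}$. In particular $G_L\in\ell^2$.

We have $G_0\in\mathcal N(E)$ and

$$
G_{L+1}=DG_L+\sum_j\sigma_{j,L+1}b^j .
$$

Hence $DG_L\in\ell^2$, and (4.1) gives $G_L\in\mathcal N(E)$ for all $L$. By Proposition 4.1,

$$
\sum_j\sum_{l\le L}\sigma_{j,l}r^{-l}R(r)b^j=r^{-L}R(r)G_L .
$$

The right side has norm at most $\|R(r)\|(CL^s/r)^L$. Choose $L=\lfloor r^\delta\rfloor$ with $\delta$ small, and use the growth bound on $R$ with $\epsilon<\delta$. □

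### 4.3 A field containing entire functions and Gevrey series

We recall the minimum modulus theorem [T, §8.71]. If $\Psi\not\equiv0$ is entire of order zero and $\epsilon>0$, then

$$
(4.3)\qquad \min_{|z|=r}|\Psi(z)|\ge\exp(-r^\epsilon)
$$

for all $r$ outside a set of finite measure.

Fix an ultrafilter $\mathcal U$ on $(1,\infty)$ that contains the complements of all sets of finite measure. Let $\mathcal O$ be the ring of functions $\alpha:(1,\infty)\to\mathbb C$ such that

$$
\{r:|\alpha(r)|\le\exp(r^\epsilon)\}\in\mathcal U\quad\text{for every }\epsilon>0 .
$$

Let $\mathfrak m$ be the ideal of those $\alpha$ for which $\{r:|\alpha(r)|\le\exp(-r^\delta)\}\in\mathcal U$ for some $\delta>0$. If $\alpha\in\mathcal O\setminus\mathfrak m$, then $1/\alpha$, defined as zero at the zeros of $\alpha$, lies in $\mathcal O$. Hence $\mathbb F=\mathcal O/\mathfrak m$ is a field.

By (4.3), the entire functions of order zero embed in $\mathbb F$. Let $\mathbb K\supset\mathbb C$ be their field of fractions. The Gevrey series also embed, as a $\mathbb C$-algebra, by $b\mapsto\tilde b(r^{-1/2})$. This map is injective because a nonzero series has a realization comparable to a power of $r$.

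**Lemma 4.3.** *Let $K$ be a finitely generated field extension of $\mathbb K$, and let $x\in K\setminus\mathbb C$. Then $x$ is a $p$-th power in $K$ for only finitely many primes $p$.*

*Proof.* All roots of $x$ in $K$ lie in the algebraic closure $K_0$ of $\mathbb K(x)$ in $K$, which is finite over $\mathbb K(x)$. If $x$ is transcendental over $\mathbb K$, a $p$-th root has degree $p$ over $\mathbb K(x)$, and the claim follows.

Otherwise $K_0$ is finite over $\mathbb K$. It then embeds over $\mathbb K$ in the field of meromorphic functions on a connected Riemann surface $\Sigma$ with a proper holomorphic map $\pi:\Sigma\to\mathbb C$ of finite degree $d$ [F, §8].

Suppose that $x$ is a $p$-th power for infinitely many $p$. The orders of its zeros and poles, and its winding numbers along closed curves, are divisible by all these primes. They therefore vanish, and $x=e^g$ with $g$ holomorphic on $\Sigma$.

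The function $x$ satisfies a polynomial equation whose coefficients are entire of order zero. Fix $0<\epsilon<1/(3d^2)$. Apply (4.3) to the leading coefficient, and then the maximum principle. This gives a sequence $r\to\infty$ such that $\operatorname{Re}g\le r^\epsilon$ above the disc $|z|\le r$. On this disc

$$
h(z)=\sum_{\pi(w)=z}\log|r^\epsilon+1-g(w)|,
$$

counted with multiplicity, is harmonic and has nonnegative terms. Harnack's inequality gives $h\le3h(0)$ for $|z|\le r/2$. Thus $|g|\le Cr^{3d\epsilon}$ above the smaller disc.

The elementary symmetric functions of the $d$ values of $g$ are entire, and they are $O(r^{3d^2\epsilon})=o(r)$ on these discs. So they are constant. Then $g$ is constant, contrary to $x\notin\mathbb C$. □

We shall combine this lemma with the following fact [L, Theorem VI.9.1].

**(K)** If $N$ is odd and $x\in K$ is not a $p$-th power in $K$ for any prime $p\mid N$, then $X^N-x$ is irreducible over $K$.

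### 4.4 Proof of Theorem 4.1

A finite sum is analytic, and the theorem holds for it. So suppose that $f$ vanishes on $E$ and that infinitely many $c_k$ are nonzero. We delete the affine term and the terms with $|k|<k_0$, and derive a contradiction.

*Step 1: exactly quadratic frequencies.* Suppose that $\varepsilon_{|k|}=0$ for all but finitely many $k$ with $c_k\ne0$. Delete the exceptions. Proposition 7.1, applied to $e^{ict}f$ and $e^{ict}\bar f$ with $\theta=c/\pi$, shows that only finitely many $c_k$ are nonzero. We may therefore assume that $c_k\varepsilon_{|k|}\ne0$ infinitely often.

*Step 2: reduction to $\ell^2$.* Two successive applications of Lemma 4.1 give polynomials $P,Q$ and moduli $N,N'$ such that the operator with symbol

$$
P(e^{i(\lambda-c)/N})\,Q(e^{i(\lambda+c)/N'})
$$

is supported on a set that fits $E$. At $\lambda=\pm(2\pi n^2+c+\varepsilon)$, this symbol is one of finitely many entire functions of $\varepsilon$. Each of them has an isolated zero at $\varepsilon=0$.

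Applying the operator to $f$ therefore gives a nonzero coefficient sequence $g$ with $|g_k|\le C|\varepsilon_{|k|}|$. By (2.3), $g\in\ell^2$. After renaming the zero set, $g\in\mathcal N(E)$.

*Step 3: constant $\varphi$.* In this case $\varepsilon_k$ is negligible, so $\|D^Lg\|\le(CL^s)^L$. By (4.1) and Proposition 4.1,

$$
R(z)g=z^{-L}R(z)D^Lg .
$$

Taking $L=\lfloor|z|^\delta\rfloor$ shows that $R(z)g\to0$ as $|z|\to\infty$. By Liouville's theorem $R(\cdot)g\equiv0$, which contradicts Proposition 4.1.

*Step 4: nonconstant $\varphi$.* Consider the four Gevrey series

$$
\psi_1=\varphi(v),\quad\psi_2=\varphi(-v),\quad\psi_3=-\varphi(iv),\quad\psi_4=-\varphi(-iv).
$$

They correspond to the two signs of $\lambda_k$ and the two roots $v$ of $v^2=1/\lambda_k$. By (H), for each of these four choices there is an index $a$ such that

$$
(4.4)\qquad \lambda_k-\operatorname{sgn}(k)\,2\pi n_{|k|}^2-\tilde\psi_a(v)\quad\text{is negligible.}
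$$

The series $x_a=\exp(i\psi_a)$ are nonconstant elements of $\mathbb F$. Put $K=\mathbb K(x_1,\dots,x_4)$. By Lemma 4.3, outside a finite set of primes $p$, none of the $x_a$ is a $p$-th power in $K$. This finite set depends only on $\varphi$ and $\mathcal U$.

Apply Lemma 4.1 four times in succession, with pairwise coprime moduli $N_1,\dots,N_4$ that avoid these primes. Let $P^1,\dots,P^4$ be the resulting polynomials, and put $y_a=\exp(i\psi_a/N_a)$. Expand

$$
(4.5)\qquad \prod_{a=1}^4P^a\big(e^{i\lambda/N_a}y_a^{-1}\big)=\sum_j\sigma_j(v)e^{i\lambda h_j},
$$

where

$$
h_j=\sum_a\frac{j_a}{N_a},\qquad \sigma_j=\prod_aP^a_{j_a}y_a^{-j_a},
$$

and $j=(j_1,\dots,j_4)$ runs over the indices with all $P^a_{j_a}\ne0$. These include $j=0$. The set $S=\{h_j\}$ fits $E$, and $b^j=(g_ke^{i\lambda_kh_j})_k$ lies in $\mathcal N(E_S)$. From now on $R$ is the function associated with $E_S$.

Realize the series in (4.5), and evaluate at $\lambda=\lambda_k$ and either root of $v^2=1/\lambda_k$. By (4.4), one factor is negligible and the others are bounded. Write

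$$
\sigma_j(v)=\sigma_j^e(v^2)+v\,\sigma_j^o(v^2).
$$

Adding and subtracting the relations at the two roots shows that both $(\sigma_j^e)$ and $(\sigma_j^o)$ satisfy the hypothesis of Lemma 4.2. Hence $\sum_j\tilde\sigma_j(r^{-1/2})R(r)b^j$ is negligible.

Since $b^0=g\ne0$, we can choose $w\in\ell^2$ such that the functions $\Psi_j(z)=\langle R(z)b^j,w\rangle$ satisfy $\Psi_0\not\equiv0$. They are entire of order zero, and in $\mathbb F$ we obtain the exact relation

$$
(4.6)\qquad \sum_j\Psi_j\prod_{a=1}^4P^a_{j_a}y_a^{-j_a}=0 .
$$

On the other hand $y_a^{N_a}=x_a$, so by (K) the element $y_a$ has degree $N_a$ over $K$. These degrees are pairwise coprime, and therefore

$$
[K(y_1,\dots,y_4):K]=N_1N_2N_3N_4 .
$$

The monomials $\prod_ay_a^{-j_a}$ with $0\le j_a<N_a$ are thus linearly independent over $K$. This contradicts (4.6), in which the coefficient for $j=0$ is nonzero. □

## 5 Regularization and minimal time

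For $M\in\mathbb N$ and $\varepsilon\ge0$, consider the regularized problem of [IK] for the truncated system:

$$
(P_{M,\varepsilon})\qquad\begin{cases}\min\ \frac1q\sum_j\gamma_j^q+\frac\varepsilon2\int_0^T\sum_j\gamma_jv_j^2\,dt\\ \text{subject to }\gamma_j\ge0,\ |v_j|\le1,\\ u=(\gamma_jv_j)_j\text{ meets the end conditions for }k\le M .\end{cases}
$$

**Proposition 5.1.** *Under the assumptions of Theorem 4.2, let $(\gamma^n,u^n)$ correspond to solutions of $(P_{M_n,\varepsilon_n})$, where $M_n\to\infty$ and $\varepsilon_n\to0$ at arbitrary rates. Then $\gamma^n\to\gamma^*$, and $u^n\to u^*$ in $L^p(0,T;\mathbb R^m)$ for every $p<\infty$.*

*Proof.* Comparison with $u^*$ gives $\limsup\sum(\gamma_j^n)^q\le\sum(\gamma_j^*)^q$. Every subsequence has a further subsequence along which $\gamma^n\to\bar\gamma$ and $u^n\to\bar u$ weakly$^*$. The limit $\bar u$ is admissible and satisfies $|\bar u_j|\le\bar\gamma_j$. By uniqueness, $\bar u=u^*$ and $\bar\gamma=\gamma^*$, so the whole sequence converges in this sense.

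Since $|u_j^*|=\gamma_j^*$ almost everywhere,

$$
|u_j^n-u_j^*|_{L^2}^2\le T(\gamma_j^n)^2-2\int_0^Tu_j^nu_j^*\,dt+T(\gamma_j^*)^2\to0 .
$$

The uniform bound on $u^n$ gives convergence for the other exponents. □

**Proposition 5.2.** *Assume (H) and $m=1$. Let the initial state be nonzero and as in Remark 2.1, and suppose that it can be steered to zero with $|u|\le1$. Then the time-optimal control is unique and satisfies $|u|=1$ almost everywhere.*

*Proof.* The minimal time $T^*$ is positive, and it is attained by weak$^*$ compactness. Choose $u^0\in C_c^\infty(0,T^*/2)$ that steers the state to zero. For $T^*/2<T_n\uparrow T^*$, the minimal control bound on $(0,T_n)$ exceeds $1$. By duality there are $f^n\in\mathcal X$ with $|f^n|_{L^1(0,T_n)}\le1$ and $\int u^0f^n\ge1$.

Proposition 3.1 gives a limit $F\in\mathcal E\cap L^1_{loc}$ with $|F|_{L^1(0,T^*)}\le1$ and $\int u^0F\ge1$. As in Theorem 3.1, $F$ lies in the $L^1(0,T^*)$-closure of $\mathcal X$. Every time-optimal control thus satisfies $\int uF\ge1\ge\int|F|$. By Theorem 4.1, $F\neq0$ almost everywhere, and $u=\operatorname{sgn}F$. □

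## 6 Nonuniform beams and the flexible spacecraft

Let $\rho$ and $a$ be positive on $[0,1]$ and of Gevrey class. This means that, for some $C$ and $s\ge1$,

$$
(6.1)\qquad |\rho^{(j)}|+|a^{(j)}|\le C^{j+1}j!^s,\qquad j\ge0 .
$$

Each end of the beam (1.2) may be clamped, hinged, sliding or free. Alternatively, the end $x=0$ may be attached to a hub of inertia $J>0$ and radius $r_0\ge0$:

$$
y=r_0y_x,\qquad Jy_{xtt}-ay_{xx}+r_0(ay_{xx})_x=\text{applied torque}.
$$

The end $x=1$ may carry a point mass $m_0>0$:

$$
y_{xx}=0,\qquad(ay_{xx})_x=m_0y_{tt}.
$$

In each case the elastic energy defines a nonnegative self-adjoint operator with compact resolvent, in the inner product given by the kinetic energy. With finitely many forces or torques as controls, expansion in eigenfunctions gives the system in (1.1).

**Theorem 6.1.** *Under (6.1), the frequencies of each of these beams satisfy (H).*

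*Proof.* We use Birkhoff's asymptotic method [Nai] and keep track of the constants.

*Step 1: the first order system.* Put $\omega=\beta^2$ and

$$
Y=(Y_0,\dots,Y_3)=(y,\ y'/\beta,\ ay''/\beta^2,\ (ay'')'/\beta^3).
$$

The eigenvalue equation becomes $Y'=\beta(Y_1,\,Y_2/a,\,Y_3,\,\rho Y_0)$. The classical end conditions are $Y_j=Y_l=0$, where $(j,l)$ is $(0,1)$, $(0,2)$, $(1,3)$ or $(2,3)$. The other conditions are

$$
\begin{aligned}
&Y_1=\frac{Y_0}{r_0\beta},\quad Y_0=\frac{r_0^2Y_3}{J\beta}-\frac{r_0Y_2}{J\beta^2}&&\text{(hub, }r_0>0),\\
&Y_0=0,\quad Y_1=-\frac{Y_2}{J\beta^3}&&\text{(hub, }r_0=0),\\
&Y_2=0,\quad Y_0=-\frac{Y_3}{m_0\beta}&&\text{(point mass).}
\end{aligned}
$$

Thus all conditions are real polynomials in $1/\beta$ that reduce to classical conditions at $\beta=\infty$.

Let $\mu=(\rho/a)^{1/4}$, $\xi(x)=\int_0^x\mu$ and $\ell=\xi(1)$. Let $V$ have the columns

$$
(a^2\mu^6)^{-1/4}(1,\ \eta\mu,\ a\eta^2\mu^2,\ a\eta^3\mu^3)^T,\qquad\eta^4=1,
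$$

and put $\Lambda=\operatorname{diag}(\eta)$. Then $Z=V^{-1}Y$ satisfies $Z'=(\beta\mu\Lambda+B)Z$, where $B=-V^{-1}V'$ is of Gevrey class and has zero diagonal.

*Step 2: formal solutions.* A formal fundamental matrix $(\sum Q_l\beta^{-l})e^{\beta\xi\Lambda}$ is determined by $Q_0=I$ and

$$
\mu[\Lambda,Q_{l+1}]=Q_l'-BQ_l,\qquad\operatorname{diag}Q_{l+1}=\int_0^x\operatorname{diag}(BQ_{l+1}).
$$

The first equation gives the off-diagonal entries, and only these occur on the right of the second.

Fix $L\ge1$, and put $h=c_0L^{1-s}$ with $c_0$ small. The norms

$$
\|Q\|_n=\sum_{j\le n}\frac{h^j}{j!}|Q^{(j)}|_\infty,\qquad n\le L+1,
$$

are submultiplicative. In these norms $B$, $1/\mu$ and the operation of integration are bounded independently of $L$, while $\|Q'\|_{n-1}\le(n/h)\|Q\|_n$. Induction gives $\|Q_l\|_{L+1-l}\le(CL^s)^l$ for $l\le L$. Hence

$$
(6.2)\qquad |Q_L|_\infty+|Q_L'|_\infty\le(CL^s)^L .
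$$

*Step 3: exact solutions.* Let $Q=\sum_{l\le L}Q_l\beta^{-l}$ with $L=\lfloor\beta^\delta\rfloor$ and $\delta$ small. Then $Q=I+O(1/\beta)$. The substitution $Z=QW$ gives

$$
W'=(\beta\mu\Lambda+\mathcal R)W,\qquad\mathcal R=-\beta^{-L}Q^{-1}(Q_L'-BQ_L).
$$

By (6.2), $\mathcal R$ is negligible. Writing $W=He^{\beta\xi\Lambda}$, we obtain

$$
H_{\eta\eta'}'=\beta\mu(\eta-\eta')H_{\eta\eta'}+(\mathcal RH)_{\eta\eta'} .
$$

Integrate from $0$ if $\operatorname{Re}(\eta-\eta')\le0$ and from $1$ otherwise, with initial value $\delta_{\eta\eta'}$. The integral kernels are bounded, so a Neumann series gives $H=I+O(|\mathcal R|_\infty)$.

*Step 4: the frequency equation.* Insert these solutions in the end conditions, and divide the column $\eta=1$ by $e^{\beta\ell}$. This column is then negligible at $x=0$, and the column $\eta=-1$ is negligible at $x=1$. The columns $\pm1$ of $VQ$ are real, and its columns $\pm i$ are conjugate. Up to a constant factor and a negligible error, the characteristic determinant is therefore

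$$
\operatorname{Im}\big(\mathcal A(\beta)e^{i\beta\ell}\big).
$$

Here $\mathcal A$ is the product of two $2\times2$ boundary minors of $VQ$: that of the columns $-1,-i$ at $x=0$, and that of the columns $1,i$ at $x=1$. It has a Gevrey expansion in $1/\beta$.

At $\beta=\infty$ each minor is a nonzero real multiple of $\eta^j\eta'^l-\eta^l\eta'^j$, where $\eta=\pm1$, $\eta'=\pm i$ and $l-j\in\{1,2\}$. So $\mathcal A(\infty)\ne0$, and its argument is a multiple of $\pi/4$. Every large eigenvalue consequently satisfies

$$
(6.3)\qquad \beta=\frac{\pi n}{4\ell}+\tilde\vartheta(1/\beta)+\text{negligible},
$$

where $n$ lies in a fixed class modulo $4$, and $\vartheta$ is a real Gevrey series without constant term.

With $L=1$, the construction of Step 3 is holomorphic in $\beta$ for $|\operatorname{Im}\beta|\le1$ and large $\operatorname{Re}\beta$. The determinant there is a nonzero constant times $\sin(\beta\ell+\arg\mathcal A(\infty))+O(1/\beta)$. By Rouché's theorem, each large $n$ in the class corresponds to exactly one frequency.

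Solving (6.3) for $\pi n/(4\ell)$ and squaring gives (H), with

$$
\kappa=\Big(\frac\pi{4\ell}\Big)^2,\qquad\varphi(v)=\frac{2\vartheta(v)}v-\vartheta(v)^2 .\qquad\square
$$

For the spacecraft, take the hub at $x=0$, a free end or point mass at $x=1$, and the hub torque as the control. The rigid mode $y=r_0+x$ has a nonzero torque coefficient. Remark 2.1 and Theorems 4.2 and 6.1 now give the following result.

**Corollary 6.1.** *Let the appendage satisfy (6.1). For every slew angle and every $T>0$, the rest-to-rest maneuver of least peak torque is unique and bang-bang. It is the limit in $L^p$, $p<\infty$, of the controls obtained from $(P_{M,\varepsilon})$ as $M\to\infty$ and $\varepsilon\to0$.*

**Remark 6.1.** Gevrey regularity is used to make the asymptotic errors smaller than the reciprocal of the growth allowed in Proposition 4.1. Our proof does not cover general $C^\infty$ or less regular coefficients. It also does not cover targets that can be reached by a bounded control but by no continuous one.

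## 7 Appendix

We prove the statement used in Step 1 of section 4.4. Write $e(t)=e^{2\pi it}$.

**Proposition 7.1.** *Let $\theta\in\mathbb R$, and let*

$$
f=\sum_{n\ge1}\big(a_ne((n^2+\theta)t)+b_ne(-n^2t)\big)
$$

*have bounded coefficients and belong to $L^1_{loc}$. If $f$ vanishes on a set $E$ of positive measure, then $a_n=0$ whenever $n^2+\theta>0$.*

*Proof.* Suppose that $a_n\ne0$ and $\lambda=n^2+\theta>0$. We first observe:

**(7.1)** If the support of a difference operator $\mu$ fits $E$, and $\mu$ annihilates every $e(-l^2t)$, then $\mu$ annihilates $e(\lambda t)$.

Indeed, $e(-\theta t)\mu f$ is periodic and locally integrable, and it has only positive frequencies. It vanishes on a set of positive measure, so it is zero by the uniqueness theorem for the Hardy space $H^1$.

*Irrational $\lambda$.* Then $x=e(\lambda)$ is not a root of unity. Put $K=\mathbb Q(x)$, which is a rational function field or a number field. For all large primes $p$, we have $\zeta_p\notin K$ and $x$ is not a $p$-th power in $K$.

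For such $p$, the element $x$ is not a $p$-th power in any abelian extension of $K$ either. Otherwise a root would generate a Galois extension of degree $p$. That extension would contain $\zeta_p$, whose degree over $K$ lies strictly between $1$ and $p$.

Let $N$ be a product of many such primes. By (K), $e(\lambda/N)$ has degree $N$ over $K(\zeta_N)$. By (7.1), however, it is a root of the polynomial in Lemma 4.1, whose degree is less than $N$. This is a contradiction.

*Rational $\lambda$.* Write $\lambda=a/b$ with positive integers $a,b$. After translating and shrinking $E$, assume that $E\subset[0,b)$. Let $\chi$ be the $1$-periodic indicator function of $E/b$, with Fourier coefficients $\chi_n$. Thus $\chi_0>0$.

Since $-ab$ is not a square, it is a quadratic nonresidue modulo infinitely many primes. Let $N$ be a product of $r\ge1$ of them, and let $Q$ be the group of squares of units modulo $N$. Take the primes so large that $\nu(N)\le\frac32|Q|$. The union $\Lambda=aQ\cup(-bQ)$ is disjoint, so

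$$
\nu(N)\le\tfrac34|\Lambda| .
$$

For $t\in[0,1/N)$ put

$$
J_t=\{0\le j<N:\chi(t+j/N)=1\},\qquad w_l=(\zeta_N^{jl})_{j\in J_t}.
$$

For almost every $t$, the set $bJ_t/N$ fits $E$. By (7.1), $w_a$ then lies in the span of the vectors $w_{-bl^2}$ over $\mathbb C$, and hence over $\mathbb Q(\zeta_N)$.

The automorphisms $\zeta_N\mapsto\zeta_N^u$, $u\in Q$, permute these spanning vectors. So their span contains every $w_l$ with $l\in\Lambda$. The Gram matrix

$$
M_t=\Big(\frac1N\sum_{j=0}^{N-1}\chi(t+j/N)\,\zeta_N^{j(l-l')}\Big)_{l,l'\in\Lambda}
$$

therefore has rank at most $\frac34|\Lambda|$. It follows that

$$
(\operatorname{tr}M_t)^2\le\tfrac34|\Lambda|\,\|M_t\|_{HS}^2 .
$$

Average this inequality over $t\in[0,1/N)$. The mean of the trace is $\chi_0|\Lambda|$. The mean square modulus of the $(l,l')$ entry is $\sum_{n\equiv l'-l\ (N)}|\chi_n|^2$. Consequently

$$
(7.2)\qquad \chi_0^2\le\frac34\sum_{n\in\mathbb Z}|\chi_n|^2\,\frac{|\Lambda\cap(\Lambda+n)|}{|\Lambda|}.
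$$

If $p\nmid\alpha\beta n$, the conic $\alpha X^2-\beta Y^2=n$ has at most $p+1$ points modulo $p$. It thus yields at most $(p+1)/4$ pairs of nonzero squares. For $n$ coprime to $N$ this gives

$$
|\Lambda\cap(\Lambda+n)|\le4\prod_{p\mid N}\frac{p+1}4\le3\cdot2^{-r}|\Lambda| .
$$

Let $r$ and the least prime factor of $N$ tend to infinity. By dominated convergence, only the term $n=0$ survives in (7.2). Hence $\chi_0^2\le\frac34\chi_0^2$, which is a contradiction. □
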